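# Go with Superko Is $10^{120}$-Bit Communicative

Claude

*Autonomous unpublished manuscript*

## Abstract

Czarnecki et al. argue that real world games are highly non-transitive because players can exchange many bits before the outcome is settled. For Go they prove that 1000 bits can be exchanged. We study how far this can be improved, for Go with passes and positional superko. On a large $s\times s$ board with $L(s)$ legal positions, the optimal number of bits lies between $2^{-O(s)}L(s)$ and $O(\log s)\,L(s)$, which determines its exponential growth rate. On the standard board it lies between $10^{120}$ and $10^{171}$. The construction also determines the doubly exponential growth rate of the number of Go games, and raises Walraet and Tromp's lower bound for the standard board from $10^{10^{108}}$ to $10^{10^{120}}$. Finally, every strategy whose game against itself lasts more than 30 turns has $2^{10^{120}}$ variants that form a cycle, all with almost the same mean payoff against a uniformly random opponent.

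## 1 Introduction

A move in a board game changes the position, and it also tells the opponent something about who is playing. Czarnecki et al. [1] built their account of non-transitivity on this second role. If each player can send $n$ bits while both outcomes remain possible, then $2^n$ strategies can identify one another and act out any prescribed table of results. Filling half a Go board in a chosen order gives $n\ge1000$, or order $s^2\log s$ bits on a board of side $s$. This is their main theoretical evidence for the wide middle of the *spinning top*, a shape since reported for human Chess as well [2]. How many bits can Go players really exchange?

This is at least as hard as finding many games, since an exchange of $n$ bits each way needs $4^n$ different games. The obstacle is the superko rule, which forbids repeating a position. Tromp and Farnebäck [3] used a Gray code, and groups that are repeatedly captured and refilled in arbitrary order, to obtain $2^{2^{s^2/2-O(s)}}$ games. Their upper bound is $(s^2)^{L(s)}$, where the number $L(s)$ of legal positions satisfies $L(s)^{1/s^2}\to\lambda\approx2.9757$. Walraet and Tromp [4] cycled nested sub-boards through legal positions and reached $10^{10^{108}}$ games on the standard board, the best bound we know of. These works count games rather than messages, but they already suggest that 1000 bits is far from the truth.

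We take the Gray code, the refilling and the nested use of sub-boards from them. Our saving comes from making almost every region do two jobs: it stores independent data, and it serves as memory while larger regions are cleared. Only $O(s)$ of the $s^2$ points are lost.

We make three contributions: i) we show that the number of bits grows as $\lambda^{(1+o(1))s^2}$, as do the length of the longest game and the logarithm of the number of games; ii) we prove that the standard board carries more than $10^{120}$ bits and has more than $10^{10^{120}}$ games; iii) we show that this capacity survives any unfinished 30-turn opening, so the resulting cycles need not consist of strategies with middling mean payoff. All proofs are in the Supplementary Materials.

## 2 Go as a counter

Let a permanent black wall divide the board into cells, and read the contents of each cell as one digit of a counter. If the players can step through almost all values of the counter, and each makes one free choice per step, they exchange about as many bits as the counter has values.

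To change a digit, the players fill its cell with white stones, capture them and rebuild. The full cell looks the same whichever digit it held. The rest of the board must therefore remember that digit, or a position will repeat.

We order the counter values so that, whenever a large digit changes, the smaller digits together nearly determine it. Cell sizes can then grow geometrically, and the walls have total length $O(s)$. One small control cell supplies the remaining memory and carries the messages.

## 3 Preliminaries

We use the rules of [3]. A *position* colours each point black, white or empty, and is *legal* if every group has a liberty. A *move* places a stone and removes the opposing groups left without liberties. A *turn* is a pass, or a move that does not recreate an earlier position. Two consecutive passes end the game, which is scored by area with a fixed komi $\kappa$. Our results hold whether or not suicide and resignation are allowed. Our constructions use neither, but they do use many passes.

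We write $G(s)$ for the number of games ending in two passes. The only computer result our proofs use is $L(19)=2.0816\ldots\times10^{170}$ [5].

Three simple facts are used throughout.

* **Building.** Removing stones from a legal position leaves it legal. Hence its missing stones can be added in any order, without captures.
* **Erasing loops.** A sequence of moves can be shortened to one with the same ends and no repeated position.
* **Inserting passes.** Moves of either colour through distinct positions form legal play, once a single pass is inserted wherever it is the wrong player's turn.

As in [1], a pure strategy chooses an action at every node of the game tree. The payoff $\mathbf f(\pi,\pi')\in[-1,1]$ is the average outcome of two games, one with each colour. We use the following explicit form of Definition 1 of [1].

**Definition 1.** A game is *$n$-bit communicative* if each player has $2^n$ strategies, one per message, with the following property. The play of each pair passes through a node that no other pair reaches, and from which both a win and a loss are attainable.

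Equivalently, each player can decode the other's message at that node. Let $n(s)$ be the largest integer $n$ for which $s\times s$ Go is $n$-bit communicative.

## 4 Go is highly communicative

**Theorem 1.** *There is a constant $c$ such that, for fixed komi and all sufficiently large $s$,*
$$2^{-cs}L(s)\ \le\ n(s)\ \le\ \tfrac12L(s)\log_2(2s^2).$$
*In particular, $n(s)^{1/s^2}\to\lambda$.*

**Theorem 2.** *If $|\kappa|\le200$, then $10^{120}<n(19)<10^{171}$.*

The same constructions give long games, and many of them.

**Corollary 1.** *For large $s$, some game visits at least $2^{-cs}L(s)$ positions, and*
$$\log_2\log_2G(s)=\log_2L(s)+O(s).$$
*On the standard board, some game has more than $10^{120}$ moves, and $G(19)>10^{10^{120}}$.*

Thus the base $\sqrt2$ in the lower bound $2^{(\sqrt2)^{s^2-O(s)}}$ of [3] can be raised to $\lambda$, and no further.

## 5 Framed board geometry

We now make the counter precise.

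**Definition 2.** A *frame* is a connected set $F$ of points whose complement has components $C_0,\dots,C_m$, with $m\ge1$, called *cells*. Each cell is partitioned into two non-empty connected sets, its *rim* and its *core*, so that no core point is adjacent to $F$.

A *state* of a cell is a colouring of it with no black stone on the rim, in which every group has a liberty inside the cell. A *cell move* is a move other than suicide, made as if the cell were the whole board, with Black restricted to the core.

Suppose that $F$ is black and has a liberty outside a given cell. Then cell moves are moves of Go that change nothing outside that cell. We write $[q]$ for the state with a single black stone, at $q$.

**Proposition 1.** *Let $x$ be a state with a black stone, and let $q$ be a core point. Cell moves lead from $x$ to the state in which $q$ is empty and all other points are white, and then to $[q]$. Consequently, they lead from $x$ to every state with a black stone.*

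*If a rim point $z$ is white in $x$, the moves to $[q]$ can be chosen so that $z$ is white in every state on the way that has a white stone.*

The cells $C_1,\dots,C_m$ hold data. The control cell $C_0$ must have two rim points $y,z$ that are adjacent to the frame and not to the core.

**Definition 3.** A *digit* of a data cell is a state with a black stone and with an empty point adjacent to the frame. A *marker* is a state of $C_0$ in which:

* $y$ is white and $z$ is empty;
* there are at least two black stones;
* the other rim points include at least three white points and at least one empty point.

**Proposition 2.** *Starting from a marker or from the empty state, the players can reach any given marker by cell moves while each transmits one bit. The intermediate states are distinct, non-empty and not markers.*

We call such a sequence a *walk*. The order of the counter values is a variant of the modular Gray code [6]. For positive integers $d_1,\dots,d_m$, put
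$$M_0=1,\qquad M_j=d_1\cdots d_j,\qquad r_j=\left\lceil\frac{d_j+1}{M_{j-1}}\right\rceil .$$

**Proposition 3.** *There is a sequence of more than $M_m$ distinct words in $\prod_j\{0,\dots,d_j\}$ in which each step changes exactly one coordinate. For each $j$ and each value of the other coordinates, at most $r_j$ steps change coordinate $j$.*

Intuitively, $r_j$ measures what the smaller digits fail to remember about digit $j$. It equals 1 once their combined range exceeds $d_j$.

**Theorem 3.** *Suppose that a frame satisfies the following conditions.*

1. *Each data cell $C_j$ has more than $d_j$ digits.*
2. *The control cell has at least $1+\sum_jr_j$ markers.*
3. *The data cells together have more than $(s^2+|\kappa|)/2$ points.*

*Then $n(s)\ge M_m$, and there are at least $4^{M_m}$ games with more than $M_m$ moves each. The protocol can open with a black stone on any prescribed point of $F$, and never removes that stone.*

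Theorem 1 follows by using twelve nearly square cells at each dyadic scale.

## 6 The standard board

For Theorem 2 we use the frame in Figure 1.

```
 1   4 4 4 4 4 4 4 4 4 4 4 4 4 4 4 4 4 4 4
 2   4 4 4 4 4 4 4 4 4 4 4 4 4 4 4 4 4 4 4
 3   4 4 4 4 4 4 4 4 4 4 4 4 4 4 4 4 4 4 4
 4   4 4 4 4 4 4 4 4 4 4 4 4 4 4 4 4 4 4 4
 5   4 4 4 4 4 4 4 4 4 4 4 4 4 4 4 4 4 4 4
 6   4 4 4 4 4 4 4 4 4 4 4 4 4 4 4 4 4 4 4
 7   . . . . . . . . . 4 4 4 4 4 4 4 4 4 4
 8   # # # # # # # # . . . . . . . . . . .
 9   . . . . . . . # # # # # # # # # # # #
10   3 3 3 3 3 3 . # . . . . . . # . . . .
11   3 3 3 3 3 3 . # . 0 0 0 0 . # . 2 2 2
12   3 3 3 3 3 3 . # . 0 0 0 0 . # . 2 2 2
13   3 3 3 3 3 3 . # . 0 0 0 0 . # . 2 2 2
14   3 3 3 3 3 3 . # . . . . . . # . 2 2 2
15   3 3 3 3 3 3 . # # # # # # # # . 2 2 2
16   3 3 3 3 3 3 . # . . . . . . # . 2 2 2
17   3 3 3 3 3 3 . # . 1 1 1 1 . # . 2 2 2
18   3 3 3 3 3 3 . # . 1 1 1 1 . # . 2 2 2
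19   3 3 3 3 3 3 . # . 1 1 1 1 . # . 2 2 2
```
*Figure 1: The frame is marked `#`, rim points are dots, and the core of $C_j$ is marked $j$.*

Its digits and markers can be counted by hand. Colour a cell at random, independently and uniformly, with three choices on the core and two (white or empty) on the rim. Call the result *good* if:

* the core colouring is legal when the rest of the board is empty; and
* every black group has a liberty in the coloured cell.

For any set $S$ of points, let $\ell(S)$ be the fraction of its $3^{|S|}$ colourings that are legal when the rest of the board is empty.

**Proposition 4.** *A good colouring with an empty rim point is a state. For a cell with core $S$,*
$$\Pr(\text{good})\ge\ell(S)\,2^{-w},\qquad w=\frac13\sum_p\left(\frac23\right)^{\deg p}.$$
*Here $p$ ranges over the core points adjacent to the rim, and $\deg p$ counts the neighbours of $p$ in the core.*

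| Cell | Core | Rim | Points $p$ of degree 3, 2 | $\Pr(\text{good})\ge$ | Colourings $\ge$ | $d_j$ |
|---|---|---|---|---|---|---|
| 0 | 12 | 18 | 6, 4 | 0.145 | $1.3\times10^{11}$ | control |
| 1 | 12 | 12 | 4, 4 | 0.166 | $2.1\times10^{9}$ | $3\times10^{8}$ |
| 2 | 27 | 13 | 8, 3 | 0.140 | $6.2\times10^{16}$ | $8\times10^{15}$ |
| 3 | 60 | 17 | 12, 3 | 0.106 | $5.5\times10^{33}$ | $5\times10^{32}$ |
| 4 | 124 | 20 | 16, 3 | 0.026 | $1.5\times10^{65}$ | $3\times10^{63}$ |

*Table 1: The estimates used for Theorem 2. The product of the last column is $3.6\times10^{120}$.*

## 7 Cycles away from the middle of the top

The strategies constructed in [1] communicate from their first move, and are expected there to be weak. We can postpone communication until the players have recognised each other, in the manner of Robson's secret handshake [7]. Let $\bar{\mathbf f}(\pi)$ be the mean payoff of $\pi$ against a uniformly random pure strategy.

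**Theorem 4.** *Let $s=19$ and $|\kappa|\le200$.*

1. *After any 30 turns that do not end the game, the remaining game is $10^{120}$-bit communicative.*
2. *Let $\sigma$ be a strategy whose game against itself lasts more than 30 turns. Let $\mathbf P$ be an antisymmetric $\{-1,0,1\}$ matrix of order $2^{10^{120}}$. There are strategies $\pi_i$ such that, for all $i,j$,*
$$\mathbf f(\pi_i,\pi_j)=\mathbf P_{ij},\qquad|\bar{\mathbf f}(\pi_i)-\bar{\mathbf f}(\sigma)|<10^{-34}.$$
*Each $\pi_i$ follows $\sigma$ in every game whose first 30 turns differ from those of $\sigma$ against itself.*

The strategy $\sigma$ can even be an equilibrium strategy. With komi 7.5 one colour has a forced win. Let $\sigma$ use it, and place a stone on each of its first 15 turns when it has the other colour. Then $\mathbf f(\sigma,\cdot)\ge0$, and the theorem applies.

This result measures strength by mean payoff. It makes no claim about the sizes of Nash clusters.

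## 8 Conclusions

The 1000-bit bound for Go can be raised beyond $10^{120}$, but not to $10^{171}$. On large boards the number of legal positions is the only limit, up to a factor $2^{O(s)}$. We do not know whether that factor is necessary, and the gap on the standard board remains wide. Our walls are solid and permanent, so walls that store information themselves are a natural next step.

## References

[1] W. M. Czarnecki, G. Gidel, B. Tracey, K. Tuyls, S. Omidshafiei, D. Balduzzi and M. Jaderberg. Real world games look like spinning tops. NeurIPS 2020. arXiv:2004.09468.

[2] R. Sanjaya, J. Wang and Y. Yang. Measuring the non-transitivity in chess. arXiv:2110.11737, 2021.

[3] J. Tromp and G. Farnebäck. Combinatorics of Go. *Computers and Games* 2006; revised version, 2016.

[4] M. Walraet and J. Tromp. A googolplex of Go games. *Computers and Games* 2016.

[5] J. Tromp. The number of legal Go positions. *Computers and Games* 2016.

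[6] D. E. Knuth. *The Art of Computer Programming*, Volume 4A, Section 7.2.1.1. Addison-Wesley, 2011.

[7] A. J. Robson. Efficiency in evolutionary games: Darwin, Nash and the secret handshake. *Journal of Theoretical Biology* 144, 1990.

# Supplementary Materials

## A Building the counter

The rim is connected and has no black stones. Following it from a white stone to the first empty point gives:

**(R)** If the rim has an empty point, every white group meeting the rim has a liberty on the rim.

### Proof of Proposition 1

*Stage 1: removing the black groups.* Choose a black group $H$, and repeat the following until it is captured.

* (a) If $H$ has one liberty, White plays there and captures it.
* (b) If $H$ has at least two liberties, all on the rim, White plays on one of them. This is not suicide, by (R).
* (c) Otherwise Black plays on a core liberty of $H$. This is not suicide, since $H$ has another liberty. If the whole rim is white, its group has a liberty $e$, and all liberties of $H$ are in the core. In that case Black chooses a liberty other than $e$.

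By (R) and the choice in (c), no rim stone is captured. Moves (c) enlarge $H$, while moves (b) leave $H$ unchanged and remove one of its liberties. So $H$ is eventually captured. No new black group is created, so repeating this removes all black stones. The last capture leaves an empty core point $q'$.

*Stage 2: filling and capturing.* White fills every empty point except $q'$. No move is suicide, since the cell is connected, has no black stones and retains an empty point. Black plays at $q'$ and captures all white stones, giving $[q']$.

*Stage 3: moving to $q$.* Black fills the core, which is legal because the rim is empty. White then fills the rim, beginning with $z$ if it is specified. All but the last of these moves are legal by (R). The black group is captured at or before the last one, so that move is legal too and the core is now empty. Repeat Stage 2 with $q$ in place of $q'$.

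The stone at $z$ is removed only when all white stones are, and it is the first white stone replaced. This proves the claim about $z$. To reach an arbitrary state with a black stone, take $q$ to be one of its black stones and build it from $[q]$. ∎

### Proof of Proposition 2

In the target marker, choose black stones $q,b$ and white rim stones $w_1,w_2,w_3$ other than $y$.

First reach $[q]$. From the empty state this takes one move. From a marker, White plays at $z$. This is legal by (R), and captures nothing because $z$ is not adjacent to the core. Then apply Proposition 1 and erase loops. Every state after the start either has $z$ white or has no white stone, so it is not a marker.

Next White plays $w_1$, and the two bits are sent as follows.

1. Black plays $b$ or passes, according to Black's bit.
2. White plays $w_2$ or $w_3$, according to White's bit.
3. Black plays $b$ if it is still empty, and otherwise passes.
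4. White plays the other of $w_2,w_3$.

The players then add the remaining stones in a fixed order, with $y$ last.

The states strictly between $[q]$ and the target have increasing numbers of stones. They contain a white stone and have both $y$ and $z$ empty. Hence they are distinct, are not markers, and differ from the states of the first part. No intermediate state is empty, since there is no suicide. ∎

### Proof of Proposition 3

We construct cyclic sequences on the first $j$ coordinates, of length greater than $M_j$, for which the bounds also count the closing step. For $j=1$ take $0,1,\dots,d_1$, which has $d_1+1=r_1$ steps.

Let $(u_i)_{i\in\mathbb Z/N}$ be the sequence for $j-1$. For $v=0,\dots,d_j-1$, list the block
$$(u_{-v},v),\ (u_{-v+1},v),\ \dots,\ (u_{-v+N-1},v).$$
For $v=d_j$, begin in the same way but stop on first reaching $(u_0,d_j)$. Close the cycle by returning to $(u_0,0)$.

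Each block ends at the index where the next begins, so each step changes one coordinate. The words are distinct, and there are at least $d_jN+1>M_j$ of them. A block uses each old step at most once, which preserves the bounds for the earlier coordinates.

Coordinate $j$ changes at the indices $-1,\dots,-d_j$ and $0$. These are $d_j+1$ consecutive integers, so each residue modulo $N$ occurs at most $\lceil(d_j+1)/N\rceil\le r_j$ times. ∎

### Proof of Theorem 3

Identify $0,\dots,d_j$ with distinct digits of $C_j$. Let $u_0,\dots,u_T$ be the words from Proposition 3, so $T\ge M_m$.

Set aside disjoint pools of $r_1,\dots,r_m$ markers, and one further marker $\mu_T$. If the step $u_t\to u_{t+1}$ changes coordinate $j$, assign it a marker $\mu_t$ from pool $j$. By Proposition 3, we can give different markers to steps that change the same coordinate and agree in all the others.

*The protocol.* Black builds the frame, starting at the prescribed point, and the players build $u_0$ in the data cells. Then, for $t=0,\dots,T$:

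1. They walk to $\mu_t$ in the control cell, exchanging one bit each.
2. If $t<T$, they change $u_t$ into $u_{t+1}$ inside the relevant cell, using Proposition 1 with loops erased.

During a walk, the frame has a liberty in a data cell, by the definition of a digit. At all other times it has the liberty $z$. Thus all cell moves are moves of Go, and the frame is never captured.

*No position repeats.* We distinguish three cases by the contents of $C_0$.

* If $C_0$ is empty, we are in the initial building phase, where the number of stones increases.
* If $C_0$ is non-empty and not a marker, we are inside a walk. The data cells show $u_t$, which determines $t$, and the intermediate states of that walk are distinct.
* If $C_0$ is a marker from pool $j$, we are in a step that changes $C_j$, possibly at one of its ends. The marker and the other data cells determine the step, and its positions are distinct.

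The remaining marker $\mu_T$ occurs only in the last position. After inserting passes, this is therefore legal play. Its history determines all $T+1$ bits of each player.

*Both outcomes remain attainable.* Keep $\mu_T$ in the control cell, so that no earlier position can recur. By Proposition 1 with loops erased, the players can make every data cell white except for one empty core point. Alternatively, they can reduce every data cell to a single black stone. After two passes, all points of the data cells count for White in the first case and for Black in the second. By condition 3, that player wins.

Different pairs of messages give different games, and each game contains $T+1$ walks. This proves the claims about the number and length of games. ∎

## B Large boards

### Proof of Theorem 1

*Upper bound.* By superko, a history has fewer than $L(s)$ moves. A non-terminal node is determined by the colours and points of its moves, and by whether the last turn was a pass. For $s\ge2$, the number of such nodes is therefore at most
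$$2\sum_{t<L(s)}(2s^2)^t\le(2s^2)^{L(s)}.$$
Definition 1 requires $4^{n(s)}$ distinct non-terminal nodes, which gives the bound.

*The frame.* Use coordinates $0,\dots,s-1$ and put $h_i=(s-1)/2^{i+2}$. Choose $k$ with $\sqrt s\le h_k<2\sqrt s$.

For $0\le i\le k$, the grid of level $i$ consists of the points of $[0,\lfloor4h_i\rfloor]^2$ that have a coordinate in $\{\lfloor ah_i\rfloor:a=0,\dots,4\}$. Let $F$ be the union of these grids. It is connected, because each grid is connected and contains the origin.

The grid of level $i+1$ refines four of the sixteen rectangles of level $i$. Hence there are twelve cells at each level $i<k$, and sixteen at level $k$. Take the boundary ring of each rectangle as its rim. A core of level $i$ then has $(1+o(1))h_i^2$ points, uniformly in $i$.

Call the cores of levels $i<k$ *large*. The number of points outside the large cores is $O(\sum_ih_i+h_k^2)=O(s)$.

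*Digits and markers.* Let $\Lambda(S)=3^{|S|}\ell(S)$ be the number of legal colourings of a core $S$. Colouring only its larger chessboard class shows that
$$3^{|S|/2}\le\Lambda(S)\le3^{|S|}.$$
By colour symmetry, at least $(\Lambda(S)-1)/2$ legal colourings have a black stone. With an empty rim, these are digits. For a large core we may therefore take $d_j=\lfloor\Lambda(S)/3\rfloor$.

Use one cell of level $k$ as the control, with $y,z$ at two of its corners. For the other fifteen, take $d_j=\lfloor3^{0.4h_k^2}\rfloor$.

To count markers, fix an admissible rim pattern and two black stones in the larger chessboard class of the core. Colouring the rest of that class freely gives $3^{(0.5+o(1))h_k^2}$ markers.

*The conditions of Theorem 3.* Order the data cells from level $k$ to level $0$. A cell of level $i<k$ has
$$d_j+1\le3^{(4+o(1))h_{i+1}^2}.$$
Since $12\times0.5=15\times0.4=6$, the data cells of level $i+1$ alone give
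$$M_{j-1}\ge3^{(6-o(1))h_{i+1}^2}.$$
Thus $r_j=1$ for these cells, and
$$1+\sum_jr_j\le1+15\bigl(3^{0.4h_k^2}+1\bigr)+12k.$$
For large $s$ this is less than the number of markers. The data cells have $s^2-O(s)$ points, so condition 3 holds as well.

*The count.* A legal position restricts to a legal colouring of each core. Hence $L(s)\le3^{O(s)}\prod_{S\text{ large}}\Lambda(S)$. Since $k=O(\log s)$,
$$M_m\ge4^{-12k}\prod_{S\text{ large}}\Lambda(S)\ge2^{-O(s)}L(s).$$
Theorem 3 gives the lower bound. The limit follows from $L(s)^{1/s^2}\to\lambda$ [3]. ∎

## C The standard board

### Proof of Proposition 4

Take a good colouring with an empty rim point. Black groups have liberties by definition, and white groups meeting the rim have liberties by (R). Any other white group is adjacent to an empty core point or to a rim point, because the core colouring is legal. Such a rim point cannot be white, so it is empty. Hence the colouring is a state.

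Now condition on the core colouring being legal. Let $\nu$ be the number of black groups with no liberty in the core. Each of them is adjacent to the rim, so we may select one adjacent rim point for each. The selected points are all empty with probability at least $2^{-\nu}$. By Jensen's inequality,
$$\Pr(\text{good})\ge\ell(S)\,\mathbb E\,2^{-\nu}\ge\ell(S)\,2^{-\mathbb E\nu}.$$

Removing a stone preserves legality. So, given the colours of all other core points, a point is occupied with probability at most $2/3$. It follows that any $t$ given core points are all occupied with probability at most $(2/3)^t$.

Each group counted by $\nu$ contains a black point $p$ that is adjacent to the rim and whose core neighbours are all occupied. By colour symmetry, a given $p$ has this property with probability at most $\frac12(2/3)^{1+\deg p}$. Summing over $p$ gives $\mathbb E\nu\le w$. ∎

### Proof of Theorem 2

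The upper bound in Theorem 1 was proved for all $s\ge2$. It gives $n(19)\le\frac12L(19)\log_2722<10^{171}$. For the lower bound, we check the conditions of Theorem 3 for Figure 1.

*Good colourings.* In a uniformly random colouring of the board, the restrictions to disjoint sets $S_1,\dots,S_t$ are independent. They are all legal whenever the whole colouring is. Therefore
$$\prod_i\ell(S_i)\ge L(19)/3^{361}>0.0119.$$

Core 4 is disjoint from its image under a half turn, so it has $\ell>0.0119^{1/2}>0.109$.

The rectangle in rows 10–19 and columns 1–9 has four disjoint images under quarter turns. It contains core 3, and its image in rows 11–19 and columns 10–19 contains cores 0, 1 and 2. Each of these four cores therefore has $\ell>0.0119^{1/4}>0.33$.

A point of degree 3 contributes $8/81$ to $w$, and a point of degree 2 contributes $12/81$. For cells $0,\dots,4$ we obtain
$$81w=96,\ 80,\ 100,\ 132,\ 164.$$
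Proposition 4 now gives the probabilities in Table 1.

*Digits.* Consider a data cell with $a$ core points and $b$ rim points, which has $3^a2^b$ colourings. At most one of its rim points is not adjacent to the frame. The probability of having no black stone, or no empty point adjacent to the frame, is thus at most $(2/3)^a+2^{1-b}$.

This is below $0.009$ for cell 1 and below $0.001$ for cells 2, 3 and 4. Subtracting from Table 1, the numbers of digits are at least
$$3.2\times10^8,\qquad8.6\times10^{15},\qquad5.7\times10^{32},\qquad3.7\times10^{63}.$$
Each exceeds the corresponding $d_j$.

*Markers.* Let $y,z$ be two corners of $C_0$, and fix $y$ white and $z$ empty. This does not affect whether a colouring is good, since neither point is adjacent to the core.

The probability of fewer than two black stones is $7(2/3)^{12}<0.054$. The other 16 rim points contain fewer than three white stones, or no empty point, with probability $138/2^{16}<0.003$. So the number of markers is at least
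$$(0.145-0.057)\,3^{12}\,2^{16}>3\times10^9.$$
Since $M_1=3\times10^8$, $M_2=2.4\times10^{24}$ and $M_3=1.2\times10^{57}$, the number required is
$$1+\sum_jr_j<3.1\times10^8+2.7\times10^7+2.1\times10^8+2.6\times10^6<6\times10^8.$$

Finally, the data cells have $285>(361+200)/2$ points. Theorem 3 gives $n(19)\ge M_4=3.6\times10^{120}$. ∎

### Proof of Corollary 1

The lower bounds follow from Theorem 3 with the two frames above. For the standard board, note that $4^{3.6\times10^{120}}>10^{10^{120}}$. A game ending in two passes is determined by its moves, so $G(s)\le(2s^2)^{L(s)}$. This gives the upper bound on $\log_2\log_2G(s)$. ∎

## D Arbitrary openings

### Proof of Theorem 4

*Part 1.* Let $\omega$ be the 30 turns. Call a point *fresh* if no stone was played on it or on any of its neighbours during $\omega$. At most 150 points are not fresh.

The eight symmetric images of the frame in Figure 1 together cover the rows and the columns numbered 5, 8, 9, 11, 12 and 15. These contain $361-13^2=192$ points. After applying a symmetry to the frame, we may therefore assume that it contains a fresh point $q$.

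It is Black's turn. The players proceed as follows.

1. Black plays on a fresh point that is neither $q$ nor adjacent to $q$.
2. White occupies all neighbours of $q$.
3. The black groups are removed one at a time. While the chosen group has at least two liberties, Black plays on one of them. When it has only one, White captures it.
4. White fills every empty point except $q$, and Black captures at $q$.

In step 3 the chosen group grows until it is captured, and no new black group is created, so the step terminates. The point $q$ is never a liberty of a black group, so it stays empty and its white neighbours survive until the final capture. No move is suicide.

Every position produced has a stone on a point unused in $\omega$, so none of them occurred during $\omega$. Erase loops. The first move is still Black's, because the starting position never recurs. Hence inserting passes cannot end the game, even if $\omega$ ended with a pass.

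The board now holds one black stone, at $q$, and $q$ was empty in every earlier position. Continue with the protocol of Theorem 3. It never removes this stone, so it repeats no earlier position.

*Part 2.* Let $\omega$ be the first 30 turns of $\sigma$ against itself. Define $\pi_i$ to follow $\sigma$ unless the game has begun with $\omega$. In that case it transmits $i$ using Part 1. If the opponent leaves the protocol, it returns to $\sigma$.

After Black has sent $i$ and White has sent $j$, both follow a fixed continuation to a Black win if $\mathbf P_{ij}\ge0$, and to a White win otherwise. Averaging over the two colours gives $\mathbf f(\pi_i,\pi_j)=\mathbf P_{ij}$.

A uniformly random pure strategy chooses uniformly and independently at every node. At each turn of $\omega$, all of the at least 211 fresh points are legal moves. With either colour, such an opponent therefore matches its 15 turns of $\omega$ with probability at most $211^{-15}$. In every other game $\pi_i$ and $\sigma$ obtain the same outcome. Hence
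$$|\bar{\mathbf f}(\pi_i)-\bar{\mathbf f}(\sigma)|\le2\cdot211^{-15}<10^{-34}.\qquad∎$$
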